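# The Worst-Case Size of the Chi-Square Test of Distance Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chi-square test of Shen, Panda and Vogelstein refers $n$ times the bias-corrected distance correlation to $\chi_1^2-1$. Its justification is a limit in which both marginal distributions stay fixed. In this paper we determine how far that guarantee can be made uniform. When one marginal is given and the other is arbitrary, the worst-case size at nominal level $\alpha$ is $\alpha^{\gamma+o(1)}$, where $\gamma$ is a normalized best constant between relative entropy and energy distance. At small levels the test is therefore uniformly valid if one variable is normal, uniform or logistic, but not if it is Laplace or exponential. For $K$ equal groups, the K-sample test is valid at all sufficiently small levels, for every sample size, distribution and metric, if and only if $3\le K\le 75$. When both marginals are arbitrary, the limiting worst-case tail is exactly Cantelli's bound, so a nominal 5% test has size 19.85%. We also give a closed-form p-value after ranking one variable, which is valid in finite samples and has the optimal exponent.

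## 1 Introduction

Let $(\mathbf X,\mathbf Y)=\{(X_i,Y_i),\ i=1,\dots,n\}$ be an i.i.d. sample from $F_{XY}$ with $n\ge4$, and consider the null hypothesis

$$H_0:\ F_{XY}=F_XF_Y .$$

Distance correlation [2, 3] detects every alternative with finite first moments, but it is usually calibrated by costly permutations. Shen, Panda and Vogelstein [1] proposed to compare the bias-corrected statistic $T_n=n\,\mathrm{Dcor}_n(\mathbf X,\mathbf Y)$ with the fixed law of $U\sim\chi_1^2-1$. They argue that $U$ dominates the limiting null distribution far enough in the upper tail, whatever the metric and the marginals. They conclude that the test and its K-sample version are valid for large $n$ and small $\alpha$, and suggest $n\ge20$ and $\alpha\le0.05$ in practice.

Any such rule requires a sample size that works for all marginals at once, and existing results do not decide whether there is one. Extremal inequalities for Gaussian quadratic forms [4, 5] concern the limit law only. Normal approximations [6] need moment conditions on both variables. The permutation variance is known exactly [7, 8], but gives only polynomial tail bounds. Exponential bounds for permutation statistics [9, 10] do not identify the constant in the exponent, which is what a comparison with $U$ depends on. The sharp Hanson–Wright inequality of [11] concerns independent scalar variables whose sub-Gaussian parameter equals their variance. On the negative side, geneticists know that chi-square calibration can fail for rare variants in unbalanced case-control studies [12].

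In this paper we compute the worst case. With the law of $Y$ given and $X$ arbitrary, we find the exact exponent of the worst-case null tail, and show that a rare binary $X$ attains it. For K-sample testing with equal groups, the exponent is governed by the critical temperature of the mean-field Potts model, which produces the range $3\le K\le75$. With both marginals arbitrary, we show that asymptotically nothing better than the mean–variance bound is true.

Section 2 states the results, Section 3 the supporting theory, and Section 4 some numerical values. The Appendix contains the background and all proofs.

## 2 Method and Main Results

Define $t_\alpha$ by $P(U>t_\alpha)=\alpha$, so that $t_\alpha\sim2\log(1/\alpha)$ as $\alpha\to0$. The chi-square test rejects when $T_n>t_\alpha$.

### 2.1 Worst-Case Size with One Marginal Given

Let $Y$ have a non-degenerate law $\mu$ on $\mathbb R^q$ with finite mean, and use the Euclidean distance for $Y$. Put

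$$S_n(t)=\sup P(T_n>t),$$

where the supremum is over all $X$ independent of $Y$, in any space and with any metric or kernel. The worst-case size of the test is $S_n(t_\alpha)$.

Write $\mathrm{KL}$ for relative entropy. The energy distance is $\mathcal E(\nu,\mu)=2E|Y-Z|-E|Y-Y'|-E|Z-Z'|$, where $Y,Y'\sim\mu$ and $Z,Z'\sim\nu$ are independent. Let $\mathrm{Dcov}(Y,Y)$ be the limit of $\mathrm{Dcov}_n(\mathbf Y,\mathbf Y)$, with no square root taken, as in [1].

**Definition.** The *size exponent* of $\mu$ is

$$\gamma=2\sqrt{\mathrm{Dcov}(Y,Y)}\ \inf_{\nu}\frac{\mathrm{KL}(\nu\|\mu)}{\mathcal E(\nu,\mu)}\in[0,\infty),$$

where $\nu\ne\mu$ ranges over laws with finite mean.

**Theorem 1.** *As $t\to\infty$, both $\liminf_nS_n(t)$ and $\limsup_nS_n(t)$ equal*

$$\exp\{-(\gamma/2+o(1))\,t\}.$$

*The lower bound is attained by Bernoulli variables $X$. In particular, the limiting worst-case size of the chi-square test is $\alpha^{\gamma+o(1)}$ as $\alpha\to0$.*

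Fix any sufficiently small $\alpha$. If $\gamma>1$, the test is valid for all $X$ simultaneously once $n$ is large. If $\gamma<1$, then at every large $n$ it is invalid for some binary $X$. Familiar distributions fall on both sides.

**Theorem 2.** *The size exponent does not depend on location or scale, and takes the following values.*

| Law of $Y$ | $\gamma$ |
|---|---|
| logistic | $2\sqrt{\pi^2/3-3}\approx1.077$ |
| uniform | $\pi^2/\sqrt{90}\approx1.040$ |
| normal | at least $1.01$ |
| Laplace | $\sqrt{7/12}\approx0.764$ |
| exponential | $1/\sqrt3\approx0.577$ |
| $Ee^{c\lvert Y\rvert}=\infty$ for all $c>0$ | $0$ |

### 2.2 Worst-Case Size for K-Sample

In the K-sample test of [1], $\mathbf X$ is the pooled sample and $\mathbf Y$ holds the one-hot group labels. The group sizes $n_k$ are deterministic, and we assume $n_k/n\to\rho_k>0$. Now $S_n(t)$ is the supremum of $P(T_n>t)$ over the metric and the common distribution of the groups.

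**Theorem 3.** *Theorem 1 holds for the K-sample test, with $\mu$ the law of a one-hot label with probabilities $\rho=(\rho_1,\dots,\rho_K)$. For two groups, $\gamma=1$ if $\rho_1=1/2$, and otherwise*

$$\gamma=\frac{x}{\sinh x}<1,\qquad x=\log\frac{\rho_2}{\rho_1}.$$

*For $K\ge3$ equal groups,*

$$\gamma=\gamma_K=\frac{2(K-1)^{3/2}\log(K-1)}{K(K-2)}.$$

For equal groups we obtain a complete classification, whose positive part holds at every sample size.

**Theorem 4.** *Consider $K$ groups of equal size.*

1. *If $3\le K\le75$, there is $\alpha_K>0$ such that $S_n(t_\alpha)\le\alpha$ for all $\alpha\le\alpha_K$ and all $n$.*
2. *If $K\ge76$, then $\alpha^{-1}\liminf_nS_n(t_\alpha)\to\infty$ as $\alpha\to0$.*
3. *If $K=2$, then $\liminf_nS_n(t_\alpha)>\alpha$ for every $\alpha<P(U>0)\approx0.317$.*

The fixed-marginal limit gives no warning of this. There every chi-square weight is at most $(K-1)^{-1/2}$, so adding groups appears to make the test safer. In contrast, $\gamma_K\to0$.

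### 2.3 Worst-Case Size with Both Marginals Arbitrary

**Theorem 5.** *Let $t>0$. For independent $X,Y$ and any metrics,*

$$P(T_n\ge t)\le\frac{2}{2+(1-3/n)t^2}.$$

*Moreover,*

$$\lim_{n\to\infty}\ \sup_{F_X,F_Y}P(T_n>t)=\frac2{2+t^2},$$

*even if both distances are Euclidean, $X$ is real and bounded, and $Y$ has finite support in an unrestricted dimension. For $K$ equal groups of real data, $\liminf_nS_n(t)\ge1/K$ whenever $t<\sqrt{2(K-1)}$.*

The upper bound is Cantelli's inequality with the known permutation variance [7, 8]. The contribution is the matching construction. It shows that a fixed critical value which is uniformly valid for large $n$ must be at least $\sqrt{2(1-\alpha)/\alpha}$.

### 2.4 A Fast Test with Finite-Sample Validity

If $Y$ is real, replacing it by its ranks makes its marginal known. Ranking both variables was proposed in [13]. Here $X$ remains arbitrary, so the null distribution is still unknown. For $x\ge0$ define the decreasing function

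$$B_d(x)=(1+x/d)^{d/2}e^{-x/2},$$

and put

$$c_n=\pi^2\sqrt{\frac{(n-1)(n-3)}{90\,n(n+1)}}.$$

> **Algorithm 1: The One-Sided Ranking Test**
>
> **Input:** a paired sample $(\mathbf X,\mathbf Y)$ with real $Y_i$.
>
> 1. Compute the ranks $\mathbf r$ of $\mathbf Y$, breaking ties at random.
> 2. Compute $T_n=n\,\mathrm{Dcor}_n(\mathbf X,\mathbf r)$.
>
> **Output:** the p-value $B_{\pi^2/6}\big(c_n\max(T_n,0)\big)$.

**Theorem 6.** *Under $H_0$, for every $n\ge4$, all marginals and any metric for $X$, the statistic of Algorithm 1 satisfies*

$$P(T_n\ge t)\le B_{\pi^2/6}(c_nt),\qquad t\ge0.$$

*Hence the p-value is valid. The exponent is optimal: the worst-case tail of this statistic obeys Theorem 1 with $\gamma=\lim c_n=\pi^2/\sqrt{90}$.*

## 3 Supporting Theory

By Schoenberg's theorem (see [14]), there is a map $\varphi$ from $\mathbb R^q$ into a separable Hilbert space $H$ with $\varphi(0)=0$ and $\|\varphi(y)-\varphi(y')\|^2=|y-y'|$. Put

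$$\xi(y)=\varphi(y)-E_\mu\varphi,\qquad m_\nu=E_\nu\xi,\qquad v^2=E\langle\xi(Y),\xi(Y')\rangle^2 .$$

Expanding the squared norms gives $\mathrm{Dcov}(Y,Y)=4v^2\in(0,\infty)$ and $\mathcal E(\nu,\mu)=2\|m_\nu\|^2$. The latter is positive for $\nu\neq\mu$ [14]. Therefore

$$\gamma=\frac v{\sigma^2},\qquad\sigma^2=\sup_\nu\frac{\|m_\nu\|^2}{2\,\mathrm{KL}(\nu\|\mu)}.\tag{1}$$

Rescaling $\xi$ does not change $\gamma$. We treat two designs together, always with $\mathbf Y$ independent of $\mathbf X$:

- **Random design:** the $Y_i$ are i.i.d. from $\mu$.
- **Fixed design:** $\mathbf Y$ is a uniformly random ordering of deterministic, uniformly bounded points whose empirical law converges to $\mu$.

The fixed design covers normalized ranks. It also covers the K-sample test, because the null law of $T_n$ does not depend on the order of the labels.

### 3.1 The Null Distribution for a Rare Binary Variable

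Let $\xi_1,\xi_2,\dots$ be i.i.d. copies of $\xi(Y)$ with $Y\sim\mu$. Set $V_0=V_1=0$ and

$$V_m=\frac{\sum_{i\ne j\le m}\langle\xi_i,\xi_j\rangle}{v\sqrt{m(m-1)}},\qquad m\ge2 .$$

**Theorem 7.** *Fix $\lambda>0$ and let $X$ be Bernoulli$(\lambda/n)$. In either design, $T_n\overset{D}{\to}V_N$, where $N$ is Poisson$(\lambda)$ and independent of the $\xi_i$. Consequently $\liminf_nS_n(t)\ge P(V_N>t)$.*

Only about $\lambda$ observations matter here, however large $n$ is. Choosing $\lambda$ proportional to $t$ turns rejection into a large deviation, which is how relative entropy enters.

### 3.2 A Gaussian Comparison

The next bound replaces variables by Gaussians one at a time, as in Skórski's proof [11]. We need only the easy case of a zero diagonal, but for vectors and Gaussian mixtures.

**Theorem 8.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. in $H$. Suppose a random linear map $R:\mathbb R^\ell\to H$ satisfies $\|R\|_{\rm op}\le\tau$ and $\operatorname{tr}[(R^*R)^2]\le d\tau^4$ almost surely, and that*

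$$Ee^{\langle u,\zeta_1\rangle}\le Ee^{\|R^*u\|^2/2}\quad\text{for all }u\in H.$$

*Let $a$ be a symmetric matrix with zero diagonal and $\sum a_{ij}^2\le1$, and let $h$ be self-adjoint with $\|h\|_{\rm op}\le1$. Then $Q=\sum a_{ij}\langle\zeta_i,h\zeta_j\rangle$ satisfies*

$$Ee^{sQ/(2\tau^2)}\le\Big(\frac{e^{-s}}{1-s}\Big)^{d/2},\qquad0\le s<1.\tag2$$

*Inequality (2) passes to any conditional expectation of $Q$, and it implies $P(Q\ge\tau^2x)\le B_d(x)$ for $x\ge0$.*

### 3.3 An Entropy Inequality

The following is a dual form of the rotationally symmetric case of Onofri's inequality [15]. We include a direct proof.

**Lemma 9.** *If $\mu$ has a continuous distribution function $F$ on $\mathbb R$, then*

$$\mathrm{KL}(\nu\|\mu)\ge\int\frac{(F_\nu-F)^2}{F(1-F)}\,dF .$$

## 4 Numerical Values

The numbers below are evaluations of the formulas above, not simulations.

Table 1 gives K-sample exponents. In the proteomics application of [1], about one tenth of the subjects are cases. For that proportion the worst-case size has roughly the exponent of $\sqrt\alpha$.

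**Table 1.** Size exponents of K-sample designs.

| Design | 1:99 | 1:9 | 1:1 | $K=3$ | $K=75$ | $K=76$ | $K=1000$ |
|---|---|---|---|---|---|---|---|
| $\gamma$ | 0.093 | 0.494 | 1 | 1.307 | 1.0009 | 0.9973 | 0.437 |

Table 2 shows the price of leaving both marginals arbitrary, and how much of it ranking recovers at small levels.

**Table 2.** Sizes and critical values as $n\to\infty$.

| Nominal level | $0.05$ | $0.01$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|
| Chi-square critical value | 2.84 | 5.63 | 9.83 | 22.9 |
| Its worst-case size (Theorem 5) | 0.1985 | 0.0593 | 0.0203 | 0.0038 |
| Smallest uniformly valid critical value | 6.16 | 14.1 | 44.7 | 1414 |
| Critical value of Algorithm 1 | 8.72 | 12.3 | 17.2 | 31.4 |

## 5 Discussion

No sample size makes the chi-square test valid for all pairs of marginals at the usual levels. Uniformity over one marginal is possible at small levels, and off the boundary $\gamma=1$ it is decided by the single number $\gamma$. Our least favorable distributions change with $n$, so they do not contradict the fixed-marginal limit theory in [1].

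Several questions remain open. We have not computed the levels $\alpha_K$, and they need not be conventional: by Theorem 5, six equal groups have limiting size at least $1/6$ at nominal level $0.05$. We settled the boundary $\gamma=1$ only for two equal groups. For the normal law we proved $\gamma>1$ without finding its value.

## References

1. C. Shen, S. Panda, J. T. Vogelstein. The chi-square test of distance correlation. *J. Comput. Graph. Statist.* 31 (2022). arXiv:1912.12150.
2. G. J. Székely, M. L. Rizzo, N. K. Bakirov. Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35 (2007).
3. G. J. Székely, M. L. Rizzo. Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42 (2014).
4. G. J. Székely, N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126 (2003).
5. E. Hallman. Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.
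6. L. Gao, Y. Fan, J. Lv, Q.-M. Shao. Asymptotic distributions of high-dimensional distance correlation inference. *Ann. Statist.* 49 (2021).
7. N. Mantel. The detection of disease clustering and a generalized regression approach. *Cancer Res.* 27 (1967).
8. X. Zhang. U-centering as subset ANOVA: edge regression and higher-order theory. arXiv:2608.01364.
9. I. Kim, S. Balakrishnan, L. Wasserman. Minimax optimality of permutation tests. *Ann. Statist.* 50 (2022).
10. M. Zou, J. Xu, P. Ding, F. Han. Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.
11. M. Skórski. A sharp Hanson–Wright inequality by diagonal tilting. arXiv:2612.51047.
12. R. Dey, E. M. Schmidt, G. R. Abecasis, S. Lee. A fast and accurate algorithm to test for binary phenotypes and its application to PheWAS. *Am. J. Hum. Genet.* 101 (2017).
13. G. J. Székely, M. L. Rizzo. Brownian distance covariance. *Ann. Appl. Stat.* 3 (2009).
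14. R. Lyons. Distance covariance in metric spaces. *Ann. Probab.* 41 (2013).
15. E. Onofri. On the positivity of the effective action in a theory of random surfaces. *Comm. Math. Phys.* 86 (1982).
16. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963).
17. E. Ordentlich, M. J. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Trans. Inform. Theory* 51 (2005).
18. R. S. Ellis, K. Wang. Limit theorems for the empirical vector of the Curie–Weiss–Potts model. *Stochastic Process. Appl.* 35 (1990).
19. M. Costeniuc, R. S. Ellis, H. Touchette. Complete analysis of phase transitions and ensemble equivalence for the Curie–Weiss–Potts model. *J. Math. Phys.* 46 (2005).
20. P. L. Duren. *Univalent Functions*, Chapter 5. Springer, 1983.
21. C.-G. Esseen. Fourier analysis of distribution functions. *Acta Math.* 77 (1945).
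22. D. Edelmann, D. Richards, D. Vogel. The distance standard deviation. *Ann. Statist.* 48 (2020).
23. S. G. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163 (1999).

# APPENDIX

## A Background

### A.1 The Bias-Corrected Statistic

Equip the symmetric $n\times n$ matrices with zero diagonal with the Frobenius inner product. Let $\Pi$ be the orthogonal projection onto those with zero row sums. Its kernel is the $n$-dimensional space of *additive* matrices $(b_i+b_j)_{i\ne j}$. With dots denoting sums,

$$(\Pi D)_{ij}=D_{ij}-\frac{D_{i\cdot}+D_{j\cdot}}{n-2}+\frac{D_{\cdot\cdot}}{(n-1)(n-2)},\qquad i\ne j.\tag3$$

For the distance matrices $D^X$ and $D^Y$, the bias-corrected statistics [3] are

$$\mathrm{Dcov}_n=\frac{\langle\Pi D^X,\Pi D^Y\rangle}{n(n-3)},\qquad \mathrm{Dcor}_n=\frac{\langle\Pi D^X,\Pi D^Y\rangle}{\|\Pi D^X\|\,\|\Pi D^Y\|},$$

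with $0/0=0$. A kernel $k$ enters through $k(x,x)+k(x',x')-2k(x,x')$.

Let $\xi_i=\xi(Y_i)$, and let $G_{ij}=\langle\xi_i,\xi_j\rangle$ for $i\ne j$, with $G_{ii}=0$. Since $D^Y+2G$ is additive,

$$T_n=\frac Q{v_n},\qquad Q=\langle a,G\rangle,\qquad a=-\frac{\Pi D^X}{\|\Pi D^X\|},\qquad v_n=\frac{\|\Pi G\|}n.\tag4$$

In upper bounds we condition on $\mathbf X$, so that $a$ is a fixed matrix with zero row sums and $\|a\|\le1$.

In both designs,

$$v_n\to v\quad\text{and}\quad(\Pi G)_{12}-G_{12}\to0\quad\text{in probability.}\tag5$$

In the random design, the $G_{ij}$ with $i<j$ are centered and uncorrelated with variance $v^2$. Hence $E\|G-\Pi G\|^2=2nv^2$. This gives (5), by exchangeability and the U-statistic law of large numbers $\|G\|^2/n^2\to v^2$.

In the fixed design, weak convergence gives $n^{-1}\sum\xi_i\to0$ and $\|G\|^2/n^2\to v^2$. By (3), all entries of $G-\Pi G$ tend to zero uniformly. Here $v_n$ is deterministic.

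### A.2 Results Used from the Literature

**(F1) Two-point entropy bound** [16, 17]. For $\rho=(\rho_1,\rho_2)$,

$$\inf_{\nu\ne\rho}\frac{\mathrm{KL}(\nu\|\rho)}{(\nu_1-\rho_1)^2}=\frac{\log(\rho_2/\rho_1)}{\rho_2-\rho_1},$$

with value $2$ when $\rho_1=1/2$.

**(F2) The Potts critical point** [18, 19]. Let $K\ge3$, let $\rho$ be uniform, and put $\beta_c=2\frac{K-1}{K-2}\log(K-1)$. The minimum of $\mathrm{KL}(\nu\|\rho)-\frac{\beta_c}2\|\nu-\rho\|^2$ over probability vectors $\nu$ is zero. It is attained at $\rho$ and at $\big(1-\frac1K,\frac1{K(K-1)},\dots,\frac1{K(K-1)}\big)$.

**(F3) The first Lebedev–Milin inequality** [20]. For finitely many real $b_k$,

$$\log\int_0^1\exp\Big(\sum_{k\ge1}b_k\sqrt2\cos k\pi y\Big)dy\le\frac12\sum_{k\ge1}kb_k^2 .$$

**(F4) Esseen's lattice expansion** [21]. Let $W_m$ be a sum of $m$ independent fair signs, let $\Phi$ be the standard normal distribution function, and put $\psi(u)=\frac12-u+\lfloor u\rfloor$. For fixed $x$,

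$$P(W_m\le x\sqrt m)=\Phi(x)+\frac{2\Phi'(x)}{\sqrt m}\,\psi\Big(\frac{x\sqrt m+m}2\Big)+o(m^{-1/2}).$$

**(F5) Normal distance variance** [2, 22]. For standard normal $Y$, $\mathrm{Dcov}(Y,Y)=\frac43-\frac{4(\sqrt3-1)}\pi>0.401$.

## B Proofs

Theorems 7 and 8 and Lemma 9 are proved in B.7–B.9, independently of the results that use them.

### B.1 Proof of Theorem 1

**Lower bound.** This part applies to both designs. Fix $\varepsilon\in(0,1)$ and $\nu\ne\mu$ with finite mean and $I=\mathrm{KL}(\nu\|\mu)<\infty$. Put $b=\|m_\nu\|^2/v$.

The numerator of $V_m$ is $\|\sum\xi_i\|^2-\sum\|\xi_i\|^2$. If the $Y_i$ are drawn from $\nu$, the law of large numbers gives

$$\frac{V_m}m\to b,\qquad\frac1m\sum_{i\le m}\log\frac{d\nu}{d\mu}(Y_i)\to I .$$

Changing measure back to $\mu$, we obtain for all large $m$

$$P\big(V_m>(1-\varepsilon)bm\big)\ge\tfrac12e^{-m(I+\varepsilon)}.$$

Apply Theorem 7 with $\lambda=m=\lceil t/((1-\varepsilon)b)\rceil$. Since $P(N=m)\sim(2\pi m)^{-1/2}$,

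$$\liminf_{t\to\infty}\frac1t\log\liminf_nS_n(t)\ge-\frac{I+\varepsilon}{(1-\varepsilon)b}.$$

Let $\varepsilon\to0$. By (1), $\inf_\nu I/b=\gamma/2$.

**Upper bound.** There is nothing to prove if $\gamma=0$, so assume $\sigma^2<\infty$. Write $\xi=\xi(Y)$.

*Step 1: a sub-Gaussian bound.* This is the duality argument of [23]. For $u\in H$ and large $r$, let $\nu$ have density $Z_r^{-1}e^{\langle u,\xi(y)\rangle}1\{|y|\le r\}$ with respect to $\mu$. Then

$$\log Z_r=\langle u,m_\nu\rangle-\mathrm{KL}(\nu\|\mu)\le\|u\|\,\|m_\nu\|-\frac{\|m_\nu\|^2}{2\sigma^2}\le\frac{\sigma^2\|u\|^2}2 .$$

Letting $r\to\infty$ gives

$$Ee^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}.\tag6$$

*Step 2: $|Y|$ has an exponential moment.* For a unit vector $e\in\mathbb R^q$, put

$$f(y)=\langle\varphi(y),\varphi(re)\rangle=\tfrac12(|y|+r-|y-re|)\le|y| .$$

Consider the set where $|y|\ge r$ and $\big|y/|y|-e\big|\le1$. On it $|y-re|\le|y|$, so $f(y)\ge r/2$. Since $\|\varphi(re)\|^2=r$, inequality (6) bounds the probability of this set by

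$$\exp\{-(r/2-E|Y|)^2/(2\sigma^2r)\},\qquad r>2E|Y| .$$

Finitely many vectors $e$ cover all directions. Hence there is $L$ with $Ee^{(1+|Y|)/L^2}\le2$.

*Step 3: a decomposition.* Fix $\varepsilon\in(0,1)$, and set $\kappa=1+\varepsilon$ and $\kappa'=1+1/\varepsilon$. Choose $\eta>0$ so small that $\delta^2=\eta L^2$ satisfies $8\kappa'^2\delta^2\le\varepsilon\sigma^2$.

For $t\ge2$ let $J=\lceil2\log_2t\rceil$. Cut the unit ball into cells of diameter at most $\eta$. For $1\le j\le J$, cut the shell $\{2^{j-1}<|y|\le2^j\}$ into cells of diameter at most $\eta2^{j-1}$. Take $O=\{|y|>2^J\}$ as one further cell. This can be done with $\ell\le C(\eta,q)\log t$ cells. Define

$$\xi^{(1)}=E[\xi\mid\text{cell of }Y],\qquad\xi^{(2)}=(\xi-\xi^{(1)})1\{Y\notin O\},\qquad\xi^{(3)}=(\xi-\xi^{(1)})1\{Y\in O\}.$$

All three vectors are centered. With positive constants $c,C$ depending only on $\mu$,

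$$\|\xi^{(2)}\|^2\le\eta(1+|Y|),\qquad E\|\xi^{(3)}\|^2\le E\big[|Y|;Y\in O\big]\le Ce^{-ct^2}.$$

Let $\tilde\xi=\xi^{(1)}+\xi^{(2)}$, which is a conditional expectation of $\xi$, and let $\tilde Q=\sum a_{ij}\langle\tilde\xi_i,\tilde\xi_j\rangle$. The differences

$$\langle\xi_i,\xi_j\rangle-\langle\tilde\xi_i,\tilde\xi_j\rangle=\langle\xi_i^{(3)},\xi_j\rangle+\langle\tilde\xi_i,\xi_j^{(3)}\rangle,\qquad i<j,$$

are centered and uncorrelated. Therefore

$$P(|Q-\tilde Q|>1)\le8\,E\|\xi\|^2\,E\|\xi^{(3)}\|^2\le C'e^{-ct^2}.\tag7$$

*Step 4: domination of $\tilde\xi$.* Write $\xi^{(2)}=\|\xi^{(2)}\|\,\omega$ with $\|\omega\|=1$. Put $w=\exp(\|\xi^{(2)}\|^2/\delta^2)$, so that $Ew\le2$. Let $\tilde E$ denote expectation under the density $w/Ew$.

For a centered real variable $Z$ with independent copy $Z'$, convexity gives $Ee^Z\le E\cosh(Z-Z')\le E\cosh2Z$. Expand the hyperbolic cosine, and use $\|\xi^{(2)}\|^{2k}\le k!\,\delta^{2k}w$ and $(2k)!\ge2^k(k!)^2$. This yields

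$$Ee^{\langle u,\xi^{(2)}\rangle}\le1+2\tilde E\big(e^{2\delta^2\langle u,\omega\rangle^2}-1\big)\le\tilde Ee^{4\delta^2\langle u,\omega\rangle^2}.$$

Let $P_0$ be the orthogonal projection onto the span of the at most $\ell$ values of $\xi^{(1)}$. By Jensen's inequality and (6), $Ee^{\langle u,\xi^{(1)}\rangle}\le e^{\sigma^2\|P_0u\|^2/2}$. Hölder's inequality with exponents $\kappa,\kappa'$ now gives

$$Ee^{\langle u,\tilde\xi\rangle}\le\tilde E\exp\big\{\tfrac12\kappa\sigma^2\|P_0u\|^2+4\kappa'^2\delta^2\langle u,\omega\rangle^2\big\},$$

where we dropped the power $1/\kappa'$ from a factor that is at least one. Thus Theorem 8 applies to $\tilde\xi$ with

$$RR^*=\kappa\sigma^2P_0+8\kappa'^2\delta^2\,\omega\otimes\omega,\qquad\tau^2=(1+2\varepsilon)\sigma^2,\qquad d=\ell+1,$$

where $\omega$ has its tilted law.

*Step 5: conclusion.* By (4), (7) and Theorem 8, for large $t$,

$$S_n(t)\le P\big(v_n<(1-\varepsilon)v\big)+C'e^{-ct^2}+B_{\ell+1}\Big(\frac{(1-\varepsilon)vt-1}{(1+2\varepsilon)\sigma^2}\Big).$$

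The first term vanishes as $n\to\infty$ by (5). The logarithm of the last term is

$$-\frac{1-\varepsilon}{1+2\varepsilon}\cdot\frac{\gamma t}2+O(\log^2t).$$

Let $t\to\infty$ and then $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 2

Invariance follows from the definition, and the last row of the table follows from Step 2 above. On the line we may take $\varphi(y)$ to be the signed indicator of the interval between $0$ and $y$ in $L^2(\mathbb R)$. Then

$$\|m_\nu\|^2=\int(F_\nu-F)^2dy,\qquad4v^2=8\iint_{x<y}F(x)^2(1-F(y))^2\,dx\,dy.\tag8$$

Suppose $\mu$ has a density $f$ with $F(1-F)\le\Lambda f$. Lemma 9 then gives $\|m_\nu\|^2\le\Lambda\,\mathrm{KL}(\nu\|\mu)$, and so $\gamma\ge2v/\Lambda$.

*Normal.* For independent standard normals $Z_1,Z_2$,

$$4\Phi(y)(1-\Phi(y))=P\big(\max(|Z_1|,|Z_2|)>|y|\big)\le P(Z_1^2+Z_2^2>y^2)=e^{-y^2/2}.$$

Thus $\Lambda=\sqrt{\pi/8}$ works. By (F5), $\gamma\ge\sqrt{8\cdot0.401/\pi}>1.01$.

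*Logistic, Laplace and exponential.* The standard versions satisfy $F(1-F)\le f$, so $\sigma^2\le1/2$. Let $\nu$ be the law of $Y$ given $Y>r$. As $r\to\infty$,

$$\mathrm{KL}(\nu\|\mu)=r+O(1),\qquad\|m_\nu\|^2\ge\int_0^rF^2=r-O(1).$$

Hence $\sigma^2=1/2$ and $\gamma=2v$. Integration in (8) gives $4v^2=4\pi^2/3-12$, $7/12$ and $1/3$, respectively.

*Uniform on $[0,1]$.* In the basis $\sqrt2\sin k\pi s$, the coordinates of $\xi(y)$ are $-\sqrt2\cos(k\pi y)/(k\pi)$. So $v^2=\sum(k\pi)^{-4}=1/90$. By (F3) and Fatou's lemma,

$$\log Ee^{\langle u,\xi\rangle}\le\sum_k\frac{u_k^2}{2\pi^2k}\le\frac{\|u\|^2}{2\pi^2}.\tag9$$

Take $u=\pi^2m_\nu$ in the variational inequality $\mathrm{KL}(\nu\|\mu)\ge\langle u,m_\nu\rangle-\log Ee^{\langle u,\xi\rangle}$. This gives $\sigma^2\le1/\pi^2$.

Conversely, the density $1+\varepsilon\sqrt2\cos\pi y$ has $\|m_\nu\|^2=\varepsilon^2/\pi^2$ and $\mathrm{KL}\sim\varepsilon^2/2$ as $\varepsilon\to0$. Therefore $\sigma^2=1/\pi^2$. ∎

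### B.3 Proof of Theorem 3

The lower bound was proved in B.1. For the upper bound we write $Q$ as a conditional expectation of a form in independent labels, in the spirit of Hoeffding's comparison for sampling without replacement [16]. Identify labels with $1,\dots,K$. After rescaling, $\xi(k)=e_k-\rho\in\mathbb R^K$. By (1) and Pinsker's inequality, $\sigma^2<\infty$.

Draw i.i.d. labels $Y_1',\dots,Y_n'$ from $\rho$, with counts $N_k$. From each group with $N_k>n_k$, select $N_k-n_k$ indices uniformly at random. Assign the missing labels to the selected indices uniformly at random, and call the result $\mathbf Y$. The pairs $(Y_i,Y_i')$ are exchangeable, so $\mathbf Y$ is a uniform arrangement with counts $n_k$. Moreover,

$$P(Y_1\ne Y_1')=n^{-1}\sum_kE(N_k-n_k)_+\to0 .$$

For $i\ne j$, the conditional law of $(Y_i',Y_j')$ given all of $\mathbf Y$ depends only on $(Y_i,Y_j)$. Indeed, any two arrangements with the same labels at two marked positions are related by a permutation that matches the marks.

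For large $n$, define a linear map on symmetric $K\times K$ matrices by

$$(\mathcal L_nh)_{kl}=E[h_{Y_1'Y_2'}\mid Y_1=k,\ Y_2=l].$$

The conditioning events have probabilities tending to $\rho_k\rho_l>0$, so $\mathcal L_n$ tends to the identity map. Hence $h_n=\mathcal L_n^{-1}(I_K)$ exists for large $n$, and $h_n\to I_K$.

Since $a$ is orthogonal to additive matrices, centering the labels does not change the following sums:

$$E\Big[\sum a_{ij}\langle\xi(Y_i'),h_n\xi(Y_j')\rangle\Bigm|\mathbf Y\Big]=\sum a_{ij}(\mathcal L_nh_n)_{Y_iY_j}=\sum a_{ij}1\{Y_i=Y_j\}=Q .$$

Apply Theorem 8 with $h=h_n/\|h_n\|_{\rm op}$. By (6), we may take $R$ to be $\sigma$ times an isometry from $\mathbb R^{K-1}$ onto the sum-zero hyperplane. For all large $n$ and all $t\ge0$, this gives

$$S_n(t)\le B_{K-1}(\gamma^{(n)}t),\qquad\gamma^{(n)}=\frac{v_n}{\sigma^2\|h_n\|_{\rm op}}\to\gamma .\tag{10}$$

This proves the upper bound.

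It remains to evaluate $\gamma$. For two groups, rescale to $\xi=1\{Y=1\}-\rho_1$, so that $v=\rho_1\rho_2$. By (1) and (F1),

$$\gamma=2\rho_1\rho_2\,\frac{\log(\rho_2/\rho_1)}{\rho_2-\rho_1}=\frac x{\sinh x},$$

with value $1$ at $x=0$.

For $K\ge3$ equal groups, take $\xi(k)=e_k-\rho$. Then $m_\nu=\nu-\rho$ and $\langle\xi(k),\xi(l)\rangle=1\{k=l\}-1/K$, so $v=\sqrt{K-1}/K$. By (F2), $\sigma^2=1/\beta_c$, and hence $\gamma=\gamma_K$. ∎

### B.4 Proof of Theorem 4

With $r=K-1$,

$$\gamma_K=\frac{2\log r}{\sqrt r}\cdot\frac{r^2}{r^2-1}.$$

The first factor increases up to $r=e^2$ and then decreases. It exceeds one at $r=3$. It also exceeds one at $r=74$, because $2\log74>8.608>\sqrt{74}$. Together with $\gamma_3>1.3$, this shows $\gamma_K>1$ for $3\le K\le75$.

For $r\ge75$ both factors decrease, and

$$\gamma_{76}<\frac{8.635}{8.660}\cdot\frac{5625}{5624}<1 .$$

Part 2 now follows from Theorem 3.

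*Part 1.* Choose $\gamma'\in(1,\gamma_K)$. By (10) there is $n_0$ such that $S_n(t)\le B_{K-1}(\gamma't)$ for all $n\ge n_0$ and $t\ge0$. Since $\log P(U>t)\sim-t/2$, there is $t_0\ge n_0$ such that

$$B_{K-1}(\gamma't)\le P(U>t)\quad\text{for all }t\ge t_0 .$$

If $n<n_0$, then $T_n\le n<t_0$, so $S_n(t)=0$ for $t\ge t_0$. Take $\alpha_K=P(U>t_0)$.

*Part 3.* Let $t=t_\alpha>0$ and $x=\sqrt{1+t}$, so that $\alpha=2(1-\Phi(x))$. Here $V_m=(W_m^2-m)/\sqrt{m(m-1)}$ for $m\ge2$. The event $|W_m|>x\sqrt m$ implies $V_m>t$, and it is empty for $m\le1$. By Theorem 7, it suffices to find $\lambda$ with

$$p_\lambda:=P(|W_N|>x\sqrt N)>\alpha .$$

Let $\lambda\to\infty$ along $x\sqrt\lambda\in\frac34+2\mathbb Z$. By the local limit theorem for the Poisson law, the pair $(\sqrt N-\sqrt\lambda,\ N\bmod2)$ converges in distribution to $(Z/2,\beta)$, where $Z$ is standard normal and $\beta$ is an independent fair bit.

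Insert (F4), and discard the exponentially unlikely event $N<\lambda/2$. Since $\psi$ is bounded and has only countably many discontinuities,

$$\sqrt\lambda\,(p_\lambda-\alpha)\to-4\Phi'(x)\,E\psi\Big(\frac{3/4+xZ/2+\beta}2\Big)=-2\Phi'(x)\,E\psi\Big(\frac34+\frac{xZ}2\Big).$$

The equality uses $\psi(u/2)+\psi((u+1)/2)=\psi(u)$. By the Fourier series $\psi(u)=\sum_{k\ge1}\sin(2\pi ku)/(\pi k)$, the limit equals

$$\frac{2\Phi'(x)}\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\,e^{-\pi^2(2j+1)^2x^2/2}>0 .$$

Hence $p_\lambda>\alpha$ for some $\lambda$. ∎

### B.5 Proof of Theorem 5

**Upper bound.** Let $a,b$ be unit matrices in the range of $\Pi$. Because row sums vanish, the sums over distinct indices satisfy $\sum a_{ij}a_{ik}=-1$ and $\sum a_{ij}a_{kl}=2$. The same holds for $b$.

For a uniform permutation $s$, the sum $\sum a_{ij}b_{s(i)s(j)}$ therefore has mean zero and variance

$$\frac2{n(n-1)}+\frac4{n(n-1)(n-2)}+\frac4{n(n-1)(n-2)(n-3)}=\frac2{n(n-3)} .$$

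So $T_n$ has mean zero and variance at most $2n/(n-3)$. Cantelli's inequality gives the bound.

**Lower bound.** Fix $n$, and let $X=e^{LV}$ with $V$ uniform on $[0,1]$. We have $|X_i-X_j|=X_i+X_j-2\min(X_i,X_j)$. Divide the off-diagonal matrix of minima by the second largest observation. As $L\to\infty$, it converges almost surely to the matrix $A$ with ones in the two entries that pair the two largest observations, and zeros elsewhere.

By (3), $\|\Pi A\|^2=2(n-3)/(n-1)$. Since $\mathbf Y$ is exchangeable and independent of $\mathbf X$, the portmanteau theorem gives

$$\sup_{F_X}P(T_n>t)\ge P(T_n^*>t),\qquad T_n^*=-\sqrt{\frac{2(n-1)}{n-3}}\cdot\frac{n(\Pi D^Y)_{12}}{\|\Pi D^Y\|}.$$

For $K$ equal groups, (5) gives $T_n^*-\sqrt2\,G_{12}/v\to0$ in probability. On the event $Y_1=Y_2$, whose probability tends to $1/K$, we have $\sqrt2\,G_{12}/v=\sqrt{2(K-1)}$. This proves the last assertion.

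For general $t$, fix a rational $\beta\in(0,2/(2+t^2))$. Choose an integer $M\ge n^3$ with $\beta M$ an integer. For $k,l\in\{0,\dots,M-1\}$, put

$$g(k,l)=1\{(k+l)\bmod M<\beta M\}-\beta .$$

For small $\varepsilon>0$, the matrix with diagonal $\frac12$ and off-diagonal entries $\frac12\{1-(1-\varepsilon g(k,l))^2\}$ is positive definite. It is thus the Gram matrix of points $y_k\in\mathbb R^M$ with $|y_k-y_l|=1-\varepsilon g(k,l)$ for $k\ne l$.

Let $Y_i=y_{Z_i}$ with $Z_i$ i.i.d. uniform, and now put $G_{ij}=g(Z_i,Z_j)$ for $i\ne j$. With probability at least $1-1/n$ the $Z_i$ are distinct, and then $\Pi D^Y=-\varepsilon\Pi G$.

The $G_{ij}$ with $i<j$ are pairwise independent centered Bernoulli$(\beta)$ variables. Hence $\|G\|^2/n^2\to\beta(1-\beta)$ in probability, and $E\|G-\Pi G\|^2=2n\beta(1-\beta)$. As in (5), it follows that

$$T_n^*-\frac{\sqrt2\,G_{12}}{\sqrt{\beta(1-\beta)}}\to0\quad\text{in probability.}$$

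With probability $\beta$, the second term equals $\sqrt{2(1-\beta)/\beta}>t$. Let $\beta\uparrow2/(2+t^2)$. ∎

### B.6 Proof of Theorem 6

Under $H_0$, $\mathbf r$ is a uniform permutation independent of $\mathbf X$. We may therefore realize it as the rank vector of i.i.d. uniform variables $Y_i$ on $[0,1]$.

By (9), the first $\ell$ coordinates of $\xi$ satisfy the hypothesis of Theorem 8 with

$$R=\operatorname{diag}\big(1/(\pi\sqrt k)\big)_{k\le\ell},\qquad\tau^2=1/\pi^2,\qquad d=\pi^2/6 .$$

Letting $\ell\to\infty$, Fatou's lemma shows that $Q=-\frac12\langle a,D^Y\rangle$ satisfies (2).

Let $D_{ij}=|r_i-r_j|$. The means of uniform order statistics give $E[D^Y\mid\mathbf r]=D/(n+1)$. Consequently

$$E[Q\mid\mathbf r]=\frac{\|\Pi D\|}{2n(n+1)}\,T_n .$$

We have $\|D\|^2=n^2(n^2-1)/6$ and $D_{i\cdot}=(r_i-\frac{n+1}2)^2+\frac{n^2-1}4$. By (3),

$$\|\Pi D\|^2=\|D\|^2-\frac{2\sum_iD_{i\cdot}^2}{n-2}+\frac{D_{\cdot\cdot}^2}{(n-1)(n-2)}=\frac{2n(n^2-1)(n-3)}{45}.$$

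So $E[Q\mid\mathbf r]=\tau^2c_nT_n$, and the tail bound follows from Theorem 8.

The normalized ranks $r_i/(n+1)$ form a fixed design with uniform limit. The matching lower bound therefore follows from B.1 and Theorem 2. ∎

### B.7 Proof of Theorem 7

The number of ones in $\mathbf X$ converges in distribution to $N$, so it suffices to condition on this number being $m$. By exchangeability we may place the ones at positions $1,\dots,m$.

Let $A_{ij}=1\{i\ne j,\ i\le m,\ j\le m\}$. Since $|X_i-X_j|=X_i+X_j-2X_iX_j$, we have $\Pi D^X=-2\Pi A$. If $m\le1$, then $T_n=0$. Otherwise (4) gives

$$T_n=\frac{\langle A,\Pi G\rangle}{\|\Pi A\|\,v_n}.$$

By (3), $\|\Pi A\|^2=\langle A,\Pi A\rangle\to m(m-1)$. In either design, $(Y_1,\dots,Y_m)$ converges in distribution to $m$ independent draws from $\mu$. Now (5) and the continuity of $\xi$ give $T_n\overset D\to V_m$. The final assertion follows from the portmanteau theorem. ∎

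### B.8 Proof of Theorem 8

Let $R_i$ be independent copies of $R$, and let $g_i$ be independent standard Gaussian vectors in $\mathbb R^\ell$. Because $a_{ii}=0$, the form $Q$ is affine in each $\zeta_i$ when the other vectors are fixed. By the hypothesis, replacing $\zeta_i$ by $R_ig_i$ cannot decrease the left side of (2). Make this replacement for $i=1,\dots,n$.

Given the $R_i$, the result is a Gaussian quadratic form. Its matrix $M$ has blocks $a_{ij}R_i^*hR_j$ and trace zero. With $\mathbf R=\operatorname{diag}(R_i)$ we have $M=\mathbf R^*(a\otimes h)\mathbf R$, so $\|M\|_{\rm op}\le\tau^2$. Also, in Frobenius norm,

$$\|R_i^*hR_j\|^2=\operatorname{tr}(hR_iR_i^*h\,R_jR_j^*)\le\|R_iR_i^*\|\,\|R_jR_j^*\|\le d\tau^4 .$$

The eigenvalues $x_k$ of $M/\tau^2$ therefore satisfy $|x_k|\le1$, $\sum x_k=0$ and $\sum x_k^2\le d$. The logarithm of the conditional expectation is

$$-\frac12\sum_k\log(1-sx_k)=\frac12\sum_{j\ge2}\frac{s^j}j\sum_kx_k^j\le\frac d2\{-\log(1-s)-s\}.$$

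This proves (2). It passes to conditional expectations by Jensen's inequality. Markov's inequality with $s=x/(x+d)$ gives the tail bound. ∎

### B.9 Proof of Lemma 9

We may assume that the entropy is finite. Applying $F$, we may also assume that $\mu$ is uniform on $(0,1)$ and that $\nu$ has a density $g$, with distribution function $G$.

First let $g$ be bounded above and away from zero. Put $w=G(1-G)/\{u(1-u)\}$, and use the elementary inequality $g\log g\ge g\log w+g-w$.

A change of variable gives $\int g\log\{G(1-G)\}=\int\log\{u(1-u)\}$. Integrating by parts,

$$\int g\log w=-\int(g-1)\log\{u(1-u)\}=\int\frac{(G-u)(1-2u)}{u(1-u)} .$$

Also,

$$\int(g-w)=\int(1-w)=\int\frac{(G-u)^2-(G-u)(1-2u)}{u(1-u)} .$$

Adding the two identities proves the claim for such $g$.

For general $g$, truncate it to $[1/k,k]$ and renormalize. As $k\to\infty$, the entropies and the distribution functions converge, and Fatou's lemma completes the proof. ∎
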